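# A Short Proof of Vescan's Existence Theorem for Quasi-Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## 1. – Introduction.

We give a short proof of Theorem 1 of Vescan [12], restated in Sect. 2. That theorem solves a coercive quasi-variational inequality (QVI) on a convex set carrying two compatible topologies. It covers both continuous data and monotone hemicontinuous data.

The proof in [12] introduces two families of closed sets, one for each alternative hypothesis. It applies the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [5] to their finite subfamilies, passes to the full intersections, and ends with Minty's argument along a segment [9]. One can shorten the text by quoting Fan's intersection theorem [3] or the fixed point theorems of Browder [2] and Tarafdar [11]. Each of these routes leaves the hardest part to a cited equivalent of Brouwer's theorem, which is itself a special case of Theorem 1 (see Example 1 in Sect. 3).

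The proof below includes that part and is still shorter than the one in [12]. If the QVI has no solution, we construct a smooth, compactly supported map of $\mathbb R^n$ without fixed points (Steps 1 and 2). One integral shows that there is no such map (Step 3). We use no KKM lemma, Sperner lemma, Brouwer theorem or degree theory. The two alternative hypotheses are merged by a local argument at the start, which also allows one coerciveness condition to be relaxed (see Corollary 1 in Sect. 2).

The ingredients have the following origins. Steps 1 and 2 adapt the scheme of Browder [2] and Tarafdar [11], and the computation in Step 1 is a form of Minty's argument. The identity in Step 3 is the change of variables formula of Lax [7]. Testing such a formula on a function that vanishes on the image goes back to Báez-Duarte [1] and Lax. Polynomial dependence of a volume on a parameter is the device of Milnor [8] and Rogers [10]; see also Krylov [6].

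What we add is to put an arbitrary polynomial weight into that device, and to apply it directly to the partition of unity. The weight makes both the retraction used in [6], [10] and the determinant identity and integration by parts used in [7] unnecessary. Since the partition of unity is already smooth and compactly supported, no map has to be approximated and no boundary has to be examined. We have not found this shortcut in the literature.

DEFINITION. Let $E_1,E_2$ be subsets of one set, with topologies $\tau_1,\tau_2$. These topologies are *compatible* on $E_1\cap E_2$ if the diagonal
$$D=\{(u,u);\ u\in E_1\cap E_2\}$$
is closed in $(E_1,\tau_1)\times(E_2,\tau_2)$.

REMARK. We make explicit two conventions on which the proof in [12] relies. First, the diagonal is closed in the whole product, so that a $\tau_1$-limit and a $\tau_2$-limit of the same net coincide. Second, the sets $C_1$ and $C_1\cap C_2$ below are convex; for $C_1$ this is presupposed by hypotheses (1) and (3). The theorem is false if either convention is dropped (see Examples 2 and 3 in Sect. 3).

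## 2. – The existence theorem.

THEOREM 1 (Vescan). Let $E_1,E_2$ be subspaces of a real vector space, with Hausdorff linear topologies $\tau_1,\tau_2$ compatible on $E_1\cap E_2$. Let $C_i\subset E_i$ be $\tau_i$-closed, with $C_1$ and $C=C_1\cap C_2$ convex. Suppose that
$$h\colon C_2\times C_1\to\mathbb R\cup\{+\infty\},\qquad g\colon C_2\times C_1\times C_1\to\mathbb R\cup\{+\infty\}$$
satisfy, for all $u\in C_2$ and $v,v',w\in C_1$:

(1) $h(u,\cdot)$ and $g(u,v,\cdot)$ are proper and convex;

(2) $g(u,v,v)=0$ and $g(u,v,w)+g(u,w,v)\le 0$;

(3) $\limsup_{t\downarrow0}g(u,(1-t)v+tv',w)=g(u,v,w)$;

(4) $h(\cdot,w)$ is $\tau_2$-upper semicontinuous (usc);

(5) $h$ is $\tau_2\times\tau_1$-lower semicontinuous (lsc).

Let $K\subset C$ be nonempty, $\tau_1$-compact and relatively $\tau_2$-compact. Assume one of the following.

(C1) Each $g(\cdot,v,\cdot)$, $v\in C_1$, is $\tau_2\times\tau_1$-lsc, and some $w_0\in K$ satisfies
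$$h(u,w_0)<h(u,u)+g(u,w_0,u)\qquad\text{for all }u\in C\setminus K.$$

(C2) Each $g(\cdot,\cdot,w)$, $w\in C_1$, is $\tau_2\times\tau_1$-usc, and some $w_0\in K$ satisfies
$$h(u,w_0)+g(u,u,w_0)<h(u,u)\qquad\text{for all }u\in C\setminus K.$$

Then there is $u\in K$ such that
$$h(u,u)\le h(u,w)+g(u,u,w)\qquad\text{for all }w\in C.\tag{QVI}$$

REMARK. Apart from the contraction principle in $\mathbb R^n$, we use three facts from calculus.

- *Partition of unity* [4, §1.4]. If open sets $V_0,\dots,V_n\subset\mathbb R^n$ cover a compact set $S$, there are smooth functions $f_i\ge0$ on $\mathbb R^n$, with compact support in $V_i$, such that $\sum f_i\le1$ everywhere and $\sum f_i=1$ on $S$.
- *Change of variables.* If $\varphi$ is a smooth bijection of $\mathbb R^n$ with $\det\varphi'>0$, then $\int_B(p\circ\varphi)\det\varphi'=\int_{\varphi(B)}p$ for every closed ball $B$ and continuous $p$.
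- *Weierstrass approximation.* A continuous function on a compact subset of $\mathbb R^n$ is a uniform limit of polynomials.

PROOF OF THEOREM 1. Give $E_1\cap E_2$ the Hausdorff linear topology generated by $\tau_1$ and $\tau_2$. The map $u\mapsto(u,u)$ identifies $K$ with the closed subset $D\cap(K\times\overline K^{\,\tau_2})$ of a compact product. So $K$ is compact, and $C\setminus K$ is open in $C$.

For $u\in C$ put
$$P(u)=\{w\in C;\ h(u,w)+g(u,u,w)<h(u,u)\}.$$
By (1) and (2), $P(u)$ is convex and $u\notin P(u)$. By (2), $g$ is finite, and $z\in C$ belongs to $P(u)$ whenever
$$h(u,z)<h(u,u)+g(u,z,u).\tag{6}$$
Thus either alternative gives $w_0\in P(u)$ for all $u\in C\setminus K$. Suppose that the theorem fails, that is, $P(u)\neq\emptyset$ for every $u\in K$.

*Step 1. For each $u\in K$ there is a point $z$ which lies in $P(v)$ for all $v\in C$ near $u$.*

Take $w\in P(u)$. A strict inequality whose smaller side is usc and whose larger side is lsc holds on an open set. So under (C2), by (4) and (5), we may take $z=w$.

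Under (C1) it suffices, for the same reason, to find $z\in C$ satisfying (6). If $h(u,u)=+\infty$, take $z=w$ again. Otherwise $d=h(u,u)-h(u,w)$ is finite and exceeds $g(u,u,w)$. By (3), for small $t\in(0,1)$ the point $z=(1-t)u+tw$ satisfies $g(u,z,w)<(1-t)d$. Convexity gives
$$0=g(u,z,z)\le(1-t)\,g(u,z,u)+t\,g(u,z,w)<(1-t)\,[\,g(u,z,u)+td\,],$$
and hence $h(u,z)\le h(u,u)-td<h(u,u)+g(u,z,u)$.

*Step 2. Some smooth, compactly supported map $f\colon\mathbb R^n\to\mathbb R^n$ has no fixed point.*

By Step 1 and compactness, $C$ has an open cover $U_0=C\setminus K,\ U_1,\dots,U_n$, with points $w_i$ such that $w_i\in P(u)$ for all $u\in U_i$. For $x\in\mathbb R^n$ write $x_0=1-x_1-\dots-x_n$. On the simplex $S=\{x;\ x_0,\dots,x_n\ge0\}$ define the continuous map
$$T(x)=x_0w_0+\dots+x_nw_n\in C.$$
Choose open sets $V_i\subset\mathbb R^n$ with $V_i\cap S=T^{-1}(U_i)$, and a partition of unity $f_0,\dots,f_n$ as above. Then $f=(f_1,\dots,f_n)$ maps $\mathbb R^n$ into $S$.

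If $f(x)=x$, then $x\in S$, and so $x_i=f_i(x)$ holds for $i=0$ too. Put $u=T(x)$. Whenever $x_i>0$ we have $u\in U_i$, hence $w_i\in P(u)$. Convexity gives $u\in P(u)$, which is false.

*Step 3. No such map exists.*

Let $B$ be a closed ball of positive radius about $0$ containing the support of $f$, and put $\varphi_t(x)=x-tf(x)$. For small $|t|$ we have $\det\varphi_t'>0$, and $\varphi_t$ is a bijection of $\mathbb R^n$ because $x\mapsto y+tf(x)$ is a contraction for each $y$. This bijection fixes every point outside $B$, so $\varphi_t(B)=B$. Hence, for small $|t|$ and every polynomial $p$,
$$\int_B p\big(x-tf(x)\big)\,\det\big(I-tf'(x)\big)\,dx=\int_B p(y)\,dy.\tag{7}$$
The left side is a polynomial in $t$, so (7) also holds at $t=1$. By uniform approximation on $B\cup\varphi_1(B)$, it holds at $t=1$ for every continuous $p$.

Take $p(y)=\operatorname{dist}(y,\varphi_1(B))$. The left side is then zero. The right side is positive, since $p\ge0$ and $p(0)=\min_{x\in B}|x-f(x)|>0$. This contradiction proves the theorem. ∎

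COROLLARY 1. The conclusion of Theorem 1 persists after either of the following changes, all other hypotheses being kept.

(a) In (C1), the inequality on $C\setminus K$ is replaced by the weaker inequality of (C2).

(b) Under (C2), hypothesis (3) and the inequality in (2) are omitted.

PROOF. The inequality on $C\setminus K$ served only to give $w_0\in P(u)$ there, which proves (a). Under (C2) we used neither (3), nor (6), nor the finiteness of $g$, which proves (b). ∎

Part (b) is Corollary 1 of [12].

## 3. – Examples.

These examples play no part in the proof. The first shows that an argument of the strength of Step 3 is unavoidable. The other two justify the conventions of Sect. 1. In all three, $g=0$ and $C=K$.

EXAMPLE 1. Let $C_1=C_2=K\subset\mathbb R^n$ be nonempty, compact and convex, and let $F\colon K\to K$ be continuous. Theorem 1 applies to $h(u,w)=|w-F(u)|$. Taking $w=F(u)$ in (QVI) gives $u=F(u)$, which is Brouwer's theorem.

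EXAMPLE 2. Let $E_1=E_2=C_1=\mathbb R$, $C_2=K=\{-1,1\}$ and $h(u,w)=uw$. Every hypothesis holds except the convexity of $C$. There is no solution, since $h(u,u)=1>-1=h(u,-u)$ for $u\in K$.

EXAMPLE 3. Let $E_2$ be the space of real sequences $(u_k)_{k\ge0}$, with the product topology $\tau_2$. Let $E_1$ consist of the absolutely summable sequences with $u_0=\sum_{k\ge1}u_k$, and let $\tau_1$ be the topology of convergence of the coordinates with $k\ge1$. On $E_1\cap E_2=E_1$, the topology $\tau_2$ is finer than the Hausdorff topology $\tau_1$. So $D$ is closed *relative to* $(E_1\cap E_2)\times(E_1\cap E_2)$.

The set $C_2=[0,1]^{\mathbb N}$ is $\tau_2$-compact, and $C_1=K=C_2\cap E_1$ is $\tau_1$-compact. Using a variant of the classical shift without fixed points, put
$$Au=(1,\,1-u_0,\,u_1,\,u_2,\dots),\qquad h(u,w)=\sum_{k\ge1}2^{-k}\,|w_k-(Au)_k|.$$
Then $h$ is $\tau_2\times\tau_1$-continuous on $C_2\times C_1$ and convex in $w$, and $A(K)\subset K$. A solution would satisfy $h(u,u)\le h(u,Au)=0$, that is, $1-u_0=u_1=u_2=\cdots$. No element of $E_1$ does so. Relative closedness of the diagonal is therefore not enough.

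## REFERENCES

[1] L. Báez-Duarte, *Brouwer's fixed-point theorem and a generalization of the formula for change of variables in multiple integrals*, J. Math. Anal. Appl., **177** (1993), pp. 412-414.

[2] F. E. Browder, *The fixed point theory of multi-valued mappings in topological vector spaces*, Math. Ann., **177** (1968), pp. 283-301.

[3] K. Fan, *A generalization of Tychonoff's fixed point theorem*, Math. Ann., **142** (1961), pp. 305-310.

[4] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer-Verlag, Berlin, 1983.

[5] B. Knaster - C. Kuratowski - S. Mazurkiewicz, *Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe*, Fund. Math., **14** (1929), pp. 132-137.

[6] N. V. Krylov, *On a new proof of the key step in the proof of Brouwer's fixed point theorem*, arXiv:2502.11311 (2025).

[7] P. D. Lax, *Change of variables in multiple integrals*, Amer. Math. Monthly, **106** (1999), pp. 497-501.

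[8] J. Milnor, *Analytic proofs of the "hairy ball theorem" and the Brouwer fixed point theorem*, Amer. Math. Monthly, **85** (1978), pp. 521-524.

[9] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., **29** (1962), pp. 341-346.

[10] C. A. Rogers, *A less strange version of Milnor's proof of Brouwer's fixed-point theorem*, Amer. Math. Monthly, **87** (1980), pp. 525-527.

[11] E. Tarafdar, *On nonlinear variational inequalities*, Proc. Amer. Math. Soc., **67** (1977), pp. 95-98.

[12] R. T. Vescan, *Existence of solutions for some quasi-variational inequalities*, Rend. Sem. Mat. Univ. Padova, **63** (1980), pp. 215-230.
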